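# Optimal Regularity in the Polyharmonic Obstacle Problem, with an Application to Penalized Likelihood Density Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Away from the sample points, a maximum penalized likelihood density estimate with a Sobolev penalty of integer order $s\ge2$ solves the obstacle problem for $(-\Delta)^s$. Solutions of this problem with smooth data are known to have locally bounded second derivatives. We prove that in $\mathbb R^n$ they are all of class $C^2$ if and only if $n\le 2s-2$. In particular, Frehse's $C^{1,1}$ theorem for the biharmonic obstacle problem cannot be improved to $C^2$ in any dimension $n\ge3$, even for the zero obstacle. For $n\ge 2s-1$ we show that the Hessian exists everywhere. It is discontinuous exactly at those points of the support of the Lagrange multiplier where its rank, after subtraction of the obstacle, is at least $2s-2$. For $C^\infty$ data we find the largest possible dimension of this set, and the best interior smoothness exponent in every $L^p$, $1\le p\le\infty$, for all $n$ and all $s\ge2$. The discontinuity also occurs for the density estimate of a suitably chosen finite sample and penalty weight when $n=2s-1$, the largest dimension in which the estimator is defined.

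## 1. Introduction

Let $\Omega$ be a bounded open set in $\mathbb R^n$ and let $s\ge2$ be an integer. Give $H_0^s(\Omega)$ the inner product $\langle u,v\rangle=\int D^su\cdot D^sv$, where $D^s$ is the full array of derivatives of order $s$. For samples $x_1,\dots,x_N\in\Omega$ and a weight $\alpha>0$, the *maximum penalized likelihood estimate* is the solution of the problem

$$
\text{maximize }\prod_{i=1}^N v(x_i)\exp(-\alpha\|v\|^2);\quad\text{subject to } v\in H_0^s(\Omega),\ \int v=1,\ v\ge0. \tag{1.1}
$$

Following a proposal of Good and Gaskins [9], de Montricher, Tapia and Thompson [6] developed the theory of such problems. Their results give a unique solution of (1.1) when point evaluation is continuous, that is, when $n\le2s-1$. For $n=1$ they identified the estimate, on the intervals where it is positive, as a spline of continuity class $2s-2$. They also stressed that the constraint $v\ge0$ can be active and must not be dropped. We ask what this constraint does to the continuity class in several variables.

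The question is local and makes sense in every dimension. Let $D\subset\mathbb R^n$ be open and let $g\in C^\infty(D)$. We call $v\in H^s_{\rm loc}(D)$ a *solution with datum $g$* if $v\ge0$ and

$$
\langle v,\varphi\rangle\ge\int g\varphi\quad\text{for all compactly supported }\varphi\in H^s(D)\text{ with }v+\varphi\ge0. \tag{1.2}
$$

The *multiplier* $\mu=(-\Delta)^sv-g$ is then a nonnegative measure. We denote its support by $S$. Off the sample, the estimate (1.1) is a solution with constant datum.

Problem (1.2) is the polyharmonic obstacle problem. If $u$ minimizes $\|u\|^2$ above a smooth obstacle $\psi$, then $u-\psi$ is a solution with $g=-(-\Delta)^s\psi$. Thus $g=0$ corresponds to the zero obstacle.

Frehse [7], [8] proved in 1971 and 1973 that for $s=2$ solutions lie in $H^3_{\rm loc}$ and in $C^{1,1}_{\rm loc}$. In 1979 Caffarelli and Friedman [3] used potential theory to show that they are $C^2$ when $s=n=2$. Caffarelli, Friedman and Torelli [4] found in 1982 that $C^2$ regularity can fail when there are *two* obstacles. Bounds on second derivatives were obtained for polyharmonic operators and thin obstacles by Schild [13] in 1984, and for fractional orders by Danielli, Haj Ali and Petrosyan [5] in 2023. Aleksanyan [1] in 2019 studied flat free boundaries for $s=2$, $g=0$, and showed by an example that nothing beyond $C^{2,1/2}$ can hold in general when $n\ge2$. As far as we know, it has remained undecided whether solutions with one smooth obstacle are $C^2$ when $s=2$ and $n\ge3$.

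In Section 2 we locate the discontinuities of the Hessian. For $n\ge2s-1$ they are exactly the points of $S$ at which $D^2v$ has rank at least $2s-2$, and they form a countably $(n-2s+2)$-rectifiable set.

In Section 3 we show that such points occur for every $n\ge2s-1$ and every constant datum. Hence *all solutions are $C^2$ if and only if $n\le2s-2$*. The example is obtained by deforming a solution until two parts of $S$ first meet, and proving that they meet in a thin cusp.

In Section 4 we produce the same singularity in problem (1.1), on a ball in dimension $2s-1$. The sample and the weight are specially chosen, and we make no claim that this happens with positive probability.

Section 5 shows that the dimension $n-2s+2$ is attained. It also shows that the best smoothness exponent in $L^p$ is $2s-k+k/p$, where $k=\min(n,2s-2)$. The examples used there for $n\ge2s-2$ have $C^\infty$ data which are not constant. We do not decide whether the Hessian is Hölder continuous when $n=2s-2$ and $g$ is constant. The Appendix contains a short independent example for $s=2$, $n=4$.

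The method of Section 2 grows out of that of [3]. We claim no novelty for the $C^{1,1}$ bound or for the affirmative results in dimensions $n\le2s-2$. A second-order condition on the support was used in a similar way for interaction energies in [2]. The loss of a uniform modulus of continuity as a contact set shrinks to a point, used in Section 5, goes back, we believe, to [3]. Pinched and Cantor-like contact sets for the second-order obstacle problem are due to Schaeffer [12].

Throughout, $B_r$ is the open ball of radius $r$ about the origin and $\mathcal H^\gamma$ is Hausdorff measure.

## 2. The Second Derivatives of a Solution

We begin with two ways of recognizing solutions.

**Proposition 2.1.** (i) *Let $n\le2s-1$. The estimate (1.1) is a solution in $\Omega\setminus\{x_1,\dots,x_N\}$ with constant datum.*

(ii) *Let $v\in H^s_{\rm loc}(D)$ be continuous and nonnegative. If $(-\Delta)^sv-g$ is a nonnegative measure $\mu$ and $v=0$ on its support, then $v$ is a solution.*

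*Proof.* (i) The estimate $v$ is positive at the samples. Put
$$\ell(w)=2\alpha\langle v,w\rangle-\sum_i w(x_i)/v(x_i).$$
Optimality and homogeneity give $\ell(w)\ge\ell(v)\int w$ for all nonnegative $w\in H_0^s(\Omega)$. Taking $w=v+\varphi$, with $\varphi$ supported off the sample, gives (1.2) with $g=\ell(v)/2\alpha$.

(ii) Mollify $v+\varphi\ge0$. For a fixed compact set $L\subset D$ we obtain
$$\langle v,\varphi_\epsilon\rangle-\int g\varphi_\epsilon=\int\varphi_\epsilon\,d\mu\ge-\int_Lv_\epsilon\,d\mu .$$
The right side tends to zero with $\epsilon$. ∎

By (ii), a continuous solution remains a solution when it is regarded as a function of additional variables.

Let $E$ be the usual fundamental solution of $(-\Delta)^s$. It is a multiple of $|x|^{2s-n}$ or of $|x|^{2s-n}\log|x|$. Let $B$ be a ball of diameter less than $e^{-3}$ with closure in $D$, and let $\mu_B$ be the restriction of $\mu$ to $B$. By Weyl's lemma,

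$$
v=h+E*\mu_B\quad\text{in }B,\qquad h\in C^\infty(B). \tag{2.1}
$$

If $n\le2s-3$, then $E$ is $C^2$, and so is $v$. For the rest of this section we assume that
$$\gamma=n-2s+2\ge0 .$$
Note that $\gamma\le n-2$. With $\hat x=x/|x|$ and a constant $c>0$ we have
$$
D^2E=-c|x|^{-\gamma}(I-\gamma\hat x\hat x^T)\quad(\gamma>0),\qquad
D^2E=c\big((\log|x|+\tfrac12)I+\hat x\hat x^T\big)\quad(\gamma=0).
$$
The sign is fixed by the fact that $-\Delta E$ is a fundamental solution of $(-\Delta)^{s-1}$.

Put $K(x)=|x|^{-\gamma}$ if $\gamma>0$ and $K(x)=\log(1/|x|)$ if $\gamma=0$, with $K(0)=\infty$. This kernel is superharmonic. Write $\operatorname{tr}_X$ for the trace over a subspace $X$. For $0<|x|<e^{-3}$ the formulas above give

$$
|D^2E|\le CK,\qquad\text{and}\qquad \operatorname{tr}_XD^2E\le-\tfrac c2K\quad\text{if }\dim X>\gamma . \tag{2.2}
$$

In particular $E$ is superharmonic for $|x|<e^{-3}$.

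Finally, let $\sigma\ne0$ be a nonnegative measure on $\bar B$ and let $x^*$ be a point of its support nearest to $x\in B$. Then $|x^*-y|\le2|x-y|$ for $y$ in the support, so

$$
K*\sigma(x)\le C\,K*\sigma(x^*). \tag{2.3}
$$

**Proposition 2.2.** *Let $\gamma\ge0$. A solution $v$ belongs to $C^{1,1}_{\rm loc}$ and vanishes on $S$. The potential $K*\mu_B$ is locally bounded in $B$. The gradient of $v$ is differentiable at every $x\in B$, and*

$$
D^2v(x)=D^2h(x)+\int D^2E(x-y)\,d\mu_B(y). \tag{2.4}
$$

*Moreover, $\mu$ vanishes on sets of finite $\mathcal H^\gamma$ measure.*

*Proof.* Define $v$ at every point by (2.1). Since $E*\mu_B$ is superharmonic in $B$, the function $v$ is lower semicontinuous and is the limit of its means. Hence $v\ge0$ everywhere. If $v(x)>0$, then small test functions of either sign supported near $x$ are allowed in (1.2), so $x\notin S$.

Let $x\in S\cap B$ and let $M_r$ denote the spherical mean of radius $r$. From $M_rv(x)\ge0=v(x)$ we get
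$$
\int(E-M_rE)(x-y)\,d\mu_B(y)\le M_rh(x)-h(x).
$$
The integrand is nonnegative. After division by $r^2/2n$ it tends to $-\Delta E(x-y)$ for $y\ne x$, and to $\infty$ for $y=x$. Fatou's lemma and (2.2) give $\frac c2K*\mu_B(x)\le\Delta h(x)$. By (2.3), $K*\mu_B$ is bounded near each point of $S\cap B$. It is smooth elsewhere in $B$. The right side of (2.4), which is the distributional Hessian of $v$, is therefore defined everywhere and locally bounded. Call it $H(x)$.

Fix $x_0\in B$, and for small $r$ let $\mu_r$ be the restriction of $\mu$ to the open ball of radius $r$ about $x_0$. Write $v=h_r+E*\mu_r$, where $h_r$ is smooth near $x_0$. Since $K*\mu_B(x_0)$ is finite, there is no atom at $x_0$, and

$$
\epsilon_r:=K*\mu_r(x_0)\to0\quad(r\to0),\qquad |H-D^2h_r|\le C\,K*\mu_r\quad\text{near }x_0. \tag{2.5}
$$

The means of $K*\mu_r$ over balls about $x_0$ are at most $\epsilon_r$. Thus $x_0$ is a Lebesgue point of $H$, with value $H(x_0)$. A Lipschitz map is differentiable at each Lebesgue point of its derivative, which gives (2.4).

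By (2.5), $r^{-\gamma}\mu_r(\mathbb R^n)\to0$ at every $x_0$. A measure with zero upper $\gamma$-density everywhere vanishes on sets of finite $\mathcal H^\gamma$ measure [11, Theorem 6.9]. For $\gamma=0$ this only says that there are no atoms. ∎

**Theorem 2.3.** *Let $n\ge2s-2$, let $v$ be a solution, and let $\Sigma$ be the set of points at which $D^2v$ is discontinuous. Then*
$$
\Sigma=\{x\in S:\ \operatorname{rank}D^2v(x)\ge2s-2\}.
$$
*If $n=2s-2$, this set is empty. If $n\ge2s-1$, it is countably $(n-2s+2)$-rectifiable and $\mu(\Sigma)=0$.*

*Proof.* Off $S$ the solution is smooth. On $S$ it attains its minimum, so there $\nabla v=0$ and $D^2v\ge0$. Fix $x_0\in S$ and let $X$ be the null space of $D^2v(x_0)$. The rank is at least $2s-2$ exactly when $\dim X\le\gamma$.

Suppose that $\dim X>\gamma$. Since $\operatorname{tr}_XD^2v(x_0)=0$, (2.5) gives $\operatorname{tr}_XD^2h_r(x_0)\le C\epsilon_r$. For $x\in S$ near $x_0$, (2.2) and (2.4) give
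$$
0\le\operatorname{tr}_XD^2v(x)\le\operatorname{tr}_XD^2h_r(x)-\tfrac c2K*\mu_r(x).
$$
Hence $\limsup K*\mu_r(x)\le C\epsilon_r$ as $x\to x_0$ within $S$. By (2.3) the same bound, with a larger $C$, holds as $x\to x_0$ without restriction. It follows from (2.5) that
$$\limsup_{x\to x_0}|D^2v(x)-D^2v(x_0)|\le C\epsilon_r .$$
Letting $r\to0$ proves continuity at $x_0$.

Suppose next that $\dim X\le\gamma$ and that $D^2v$ is continuous at $x_0$. Given $\epsilon>0$, the mean value inequality for $\nabla v$ shows that
$$|D^2v(x_0)(x-y)|\le\epsilon|x-y|$$
for all $x,y\in S$ close enough to $x_0$. For small $\epsilon$, orthogonal projection onto $X$ is therefore bi-Lipschitz on a neighborhood of $x_0$ in $S$. This neighborhood has finite $\mathcal H^\gamma$ measure, and hence $\mu$-measure zero. This contradicts $x_0\in S$, and the formula for $\Sigma$ follows.

At any $x_0\in S$, differentiability of $\nabla v$ gives $\operatorname{dist}(y-x_0,X)=o(|y-x_0|)$ as $y\to x_0$ in $S$. If $\gamma=0$, a point of $\Sigma$ would thus be isolated in $S$, and so would be an atom of $\mu$. This is impossible.

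If $\gamma>0$, the same relation lets us divide $\Sigma$ into countably many pieces, on each of which all differences of points lie in a narrow cone about one fixed $\gamma$-dimensional subspace. Each piece lies on a Lipschitz graph over that subspace; compare [11, Lemma 15.13]. Proposition 2.2 then gives $\mu(\Sigma)=0$. ∎

## 3. Discontinuous Second Derivatives with a Constant Datum

Until Theorem 3.4 we take $n=2s-1$. Then $\gamma=1$, and $E=-c|x|$ belongs to $H^s_{\rm loc}$. Write $x=(x',z)$ and $y=(y',t)$, with $x',y'\in\mathbb R^{2s-2}$. Call a function or measure *symmetric* if it is invariant under the four maps $(x',z)\mapsto(\pm x',\pm z)$. Put
$$V_\nu(x)=\int|x-y|\,d\nu(y).$$

By an *$(A,M)$-pair* we mean a symmetric function $h$, smooth near $\bar B_2$, together with a symmetric finite measure $\nu\ge0$ supported in $B_1$, satisfying two conditions. First, $v=h-V_\nu$ is nonnegative on $\bar B_2$ and vanishes on the support of $\nu$. Second,

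$$
D^2_{x'}h(0)>AI,\qquad |D^4h|<M\ \text{ on }\bar B_2,\qquad|\partial_z^4h(0,z)-24|<1\ \text{ for }|z|\le2 . \tag{3.1}
$$

By Proposition 2.1(ii), $v$ is a solution in $B_2$ with multiplier $\nu/c$. In view of Theorem 2.3, we seek a pair for which $0\in S$ and $D^2_{x'}v(0)$ is positive definite. The main step is that a growth bound for $\nu$ improves itself as long as $0\notin S$.

**Lemma 3.1.** *For every $M$ there is an $A$ with the following property. Let $(h,\nu)$ be an $(A,M)$-pair with $\nu(\bar B_r)\le64r^3$ for all $r>0$. Then $D^2_{x'}v(0)$ is positive definite. If in addition $\nu\ne0$ and $0\notin S$, then $v(0)>0$, $h_{zz}(0)<1/10$, and*

$$
\nu(\bar B_r)\le32r^3\quad\text{for all }r>0. \tag{3.2}
$$

*Proof.* All constants below depend only on $n$ and $M$. The growth bound gives $\int|y|^{-2}d\nu\le C$. By (2.4),
$$
H:=D^2V_\nu(0)=\int\frac{I-\hat y\hat y^T}{|y|}\,d\nu(y),\qquad H_{zz}=\int\frac{|y'|^2}{|y|^3}\,d\nu(y).
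$$
Thus $|H|\le C$, and $D^2_{x'}v(0)\ge\frac A2I$ for large $A$.

*Step 1: the support lies in a cusp.* For $y\ne0,x$ we have
$$
\left|\frac{x-y}{|x-y|}+\hat y-\frac{(I-\hat y\hat y^T)x}{|y|}\right|\le C\frac{|x|^2}{|y|^2}.
$$
This follows from Taylor's formula when $|x|\le|y|/2$, and from the triangle inequality otherwise. Integrating and using symmetry, we get $\nabla V_\nu(x)=Hx+O(|x|^2)$. Symmetry also gives $\nabla h(x)=D^2h(0)x+O(|x|^3)$, and shows that the mixed $x'z$ entries of both matrices vanish.

On $S$ the two gradients agree, so $A|x'|\le C|x|^2\le C(|x'|+z^2)$. For large $A$ it follows that
$$
S\subset\Gamma:=\{x\in\bar B_2:\ |x'|\le\kappa z^2\},\qquad\kappa=C/A\le1 .
$$

*Step 2: reduction to one variable.* Let $W(z)=\int(|z|-|t|)_+\,d\nu(y)$. We claim that

$$
V_\nu(x)=V_\nu(0)+W(z)+\tfrac12H_{zz}z^2+O(\kappa z^4),\qquad x\in\Gamma. \tag{3.3}
$$

By symmetry $W(z)=\int(|z-t|-|t|)\,d\nu$. Put $F_y(x)=|x-y|-|z-t|$. We must show that the $\nu$-integral of

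$$
F_y(x)-F_y(0)-\frac{z^2|y'|^2}{2|y|^3} \tag{3.4}
$$

is $O(\kappa z^4)$. We may assume $z\neq0$.

The part of $S$ where $|t|\le2|z|$ has measure $O(|z|^3)$. On it each term of (3.4) is $O(\kappa z^2)$, because $0\le F_y(x)\le|x'-y'|$ and $|y'|\le\kappa t^2$. Its contribution is $O(\kappa|z|^5)$.

On the part where $|t|>2|z|$, the function $F_y(\xi,\zeta)$ is smooth for $|\zeta|\le|z|$. There
$$
|D^2_\xi F_y|\le\frac2{|t|},\qquad
\partial_\zeta^2F_y(0,\zeta)=\frac{|y'|^2}{(|y'|^2+(\zeta-t)^2)^{3/2}},\qquad
|\partial_\zeta^4F_y(0,\zeta)|\le\frac{C|y'|^2}{|t|^5}\le\frac{C\kappa^2}{|t|}.
$$
The integral of $F_y$ over this part is even in $\xi$ and in $\zeta$, and $\int|t|^{-1}d\nu\le C$. Taylor's formula, first in $\xi$ and then in $\zeta$, bounds the contribution by $C(|x'|^2+\kappa^2z^4)$. This proves (3.3).

*Step 3: conclusion.* Put $b=v(0)\ge0$ and $\theta=h_{zz}(0)-H_{zz}$. By (3.1),
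$$\left|h(0,z)-h(0)-\tfrac12h_{zz}(0)z^2-z^4\right|\le z^4/24 .$$
For large $A$ the function $h$ is convex in $x'$ on $\bar B_2$, so $h(x',z)\ge h(0,z)$. We now use (3.3), once with $v(0,z)\ge0$ and once with $v=0$ on $S$. For large $A$ this yields

$$
W(z)\le b+\tfrac12\theta z^2+2z^4\qquad(|z|\le2), \tag{3.5}
$$
$$
W(z)\ge b+\tfrac12\theta z^2+\tfrac12z^4\qquad((x',z)\in S). \tag{3.6}
$$

Suppose that $\nu\ne0$ and $0\notin S$. Since $S\subset\Gamma$, the number $l=\min_S|z|$ is positive. As $W(l)=0$, (3.6) gives $b+\frac12\theta l^2<0$, and so $\theta<0$.

Since $W\ge0$, (3.5) for small $z$ now forces $b>0$. Also $h_{zz}(0)<H_{zz}\le C\kappa^2<1/10$ for large $A$. Finally, for $l\le r\le1$, (3.5) gives
$$r\,\nu(\bar B_r)\le W(2r)\le32r^4 .$$
For $r<l$ the ball has no mass, and for $r>1$ it has the same mass as $\bar B_1$. ∎

**Proposition 3.2.** *Let $A$ be as in Lemma 3.1. Let $(h_\tau,\nu_\tau)$, $0\le\tau\le1$, be $(A,M)$-pairs, with $h_\tau$ continuous in $C^4(\bar B_2)$ and $\nu_\tau$ weakly continuous. Suppose that*

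1. *$v_0(0)>0$ and $\nu_0$ satisfies (3.2);*
2. *$v_\tau(0)+\nu_\tau(B_1)>0$ for every $\tau$;*
3. *$\nu_1\ne0$ and $\partial_z^2h_1(0)>1/10$.*

*Then $D^2v_\tau$ is discontinuous at the origin for some $\tau$.*

*Proof.* Let $T$ be the set of $\tau$ for which $v_\tau(0)>0$ and (3.2) holds. Then $0\in T$, and $1\notin T$ by Lemma 3.1.

We show that $T$ is relatively open. Let $\tau\in T$. For $\tau'$ near $\tau$, the function $v_{\tau'}$ is positive on a fixed ball about the origin, and $\nu_{\tau'}$ has no mass there. Only finitely many of the radii $r_j=2^{-j/4}$, $j\ge0$, remain to be considered. Weak continuity therefore gives $\nu_{\tau'}(\bar B_{r_j})\le33r_j^3$ for all $j$ when $\tau'$ is close to $\tau$. Since $33\cdot2^{3/4}<64$, the growth hypothesis of Lemma 3.1 holds. Either $\nu_{\tau'}=0$ or the lemma gives (3.2). In both cases $\tau'\in T$.

By connectedness there is a $\tau\in\bar T\setminus T$. The bound (3.2) passes to weak limits, so $v_\tau(0)=0$. By hypothesis 2, $\nu_\tau\ne0$. Lemma 3.1 now shows that $0\in S$ and that $D^2v_\tau(0)$ has rank at least $2s-2$. Theorem 2.3 applies. ∎

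We next construct such a path. Let $q$ be a symmetric function, smooth near $\bar B_1$, such that for some real $\beta$ and some $0<\delta<1/2$,

$$
q\ge\tfrac12(|x'|^2+z^4)\ \text{ on }\bar B_1,\qquad q=|x'|^2+z^4+\beta|x'|^{2s}\ \text{ on }B_\delta . \tag{3.7}
$$

Every $\beta$ is possible, since the last term may be cut off in a small ball. For $0<\rho<\delta/4$ put
$$f_\tau(x)=\rho^{-4}q(\rho x)+\tfrac1{10}(2\tau-1)z^2,$$
and consider the problem

$$
\text{minimize }\int f_\tau\,d\nu-\tfrac12\iint|x-y|\,d\nu\,d\nu;\quad\text{subject to }\nu\ge0\text{ on }\bar B_{1/\rho},\ \ \nu(\bar B_{1/\rho})=\tau/10. \tag{3.8}
$$

**Proposition 3.3.** *Problem (3.8) has a unique solution $\nu_\tau$. Put $b_\tau=\min_{\bar B_{1/\rho}}(f_\tau-V_{\nu_\tau})$ and $h_\tau=f_\tau-b_\tau$. Then $|b_\tau|\le1$, and $v_\tau>0$ for $1\le|x|\le1/\rho$. For all small $\rho$ the path $(h_\tau,\nu_\tau)$ satisfies the hypotheses of Proposition 3.2.*

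*Proof.* A minimizer exists by weak compactness. For a compactly supported signed measure $\sigma$ of total mass zero, $-\iint|x-y|\,d\sigma\,d\sigma$ is a positive multiple of $\int|\hat\sigma(\xi)|^2|\xi|^{-n-1}d\xi$, where $\hat\sigma$ is the Fourier transform. The objective is therefore strictly convex. Hence $\nu_\tau$ is unique, symmetric and weakly continuous in $\tau$.

The first variation shows that $\nu_\tau$ is supported where $f_\tau-V_{\nu_\tau}$ is least. So $v_\tau\ge0$, with equality on the support.

On $\bar B_{1/\rho}$ we have $\rho^{-4}q(\rho x)\ge\frac12(|x'|^4+z^4)\ge\frac14|x|^4$, and $V_{\nu_\tau}$ has Lipschitz constant at most $1/10$. Thus for $1\le|x|\le1/\rho$,
$$
v_\tau(x)\ge v_\tau(x)-v_\tau(0)\ge\tfrac14|x|^4-\tfrac1{10}|x|^2-\tfrac1{10}|x|>0 .
$$
All minimum points therefore lie in $B_1$, and $-3/10\le b_\tau\le0$.

On $\bar B_2$,
$$h_\tau=\rho^{-2}|x'|^2+z^4+\beta\rho^{2s-4}|x'|^{2s}+\tfrac1{10}(2\tau-1)z^2-b_\tau .$$
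So (3.1) holds with $A=\rho^{-2}$ and with $M$ independent of $\rho$. Finally, $\nu_0=0$ and $v_0(0)=-\min f_0>0$, while $\nu_\tau\neq0$ for $\tau>0$ and $\partial_z^2h_1(0)=1/5$. ∎

**Theorem 3.4.** *Let $s\ge2$. If $n\le2s-2$, every solution is $C^2$. If $n\ge2s-1$, every solution is $C^{1,1}_{\rm loc}$, and for every constant $g$ there is a solution in $B_1$ with datum $g$ whose Hessian is discontinuous at the origin.*

*Proof.* The affirmative statements were proved in Section 2. Let $n=2s-1$. Since $(-\Delta)^s|x'|^{2s}$ is a nonzero constant, we may choose $\beta$ in (3.7) so that $(-\Delta)^sq=g$ on $B_\delta$. Take $\tau$ from Propositions 3.2 and 3.3. Then $\rho^{4-2s}v_\tau$ is the required solution. For larger $n$, add variables. ∎

## 4. The Maximum Penalized Likelihood Estimate

The hypotheses of Proposition 3.2 survive small perturbations of the path in Proposition 3.3. We shall realize that path by penalized likelihood problems for probability distributions, and then replace the distributions by samples. In the next two lemmas $n=2s-1$ and $\Omega=B_3$.

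**Lemma 4.1.** *There are a symmetric nonnegative $q\in C_c^\infty(B_2)$ satisfying (3.7) and a constant $\Lambda$ such that $(-\Delta)^sq+\Lambda$ is nonnegative everywhere, zero on $B_\delta$, and positive for $|x|\ge1/2$.*

*Proof.* Choose $c_0$ with $(-\Delta)^s(c_0|x'|^{2s})=-1$. Let $\eta$ be smooth and radial, with $0\le\eta\le1$, $\eta=0$ on $B_1$ and $\eta=1$ outside $B_2$. Apply the radial inverse of the Laplacian,
$$f\mapsto\int_0^rt^{1-n}\int_0^tf(u)u^{n-1}\,du\,dt,$$
$s$ times to $\eta$. The result is a smooth $G\ge0$ which vanishes on $B_1$ and satisfies $\Delta^sG=\eta$. Outside $B_2$ it is a combination of powers of $|x|$ of degree at most $2s$. So $|D^jG|\le C_j|x|^{2s-j}$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$
\phi=\big(c_0|x'|^{2s}+(-1)^sG\big)\,\zeta(\epsilon\log|x|).
$$
For small $\epsilon$, $(-\Delta)^s\phi$ equals $\eta-1$ on $B_2$ and is $O(\epsilon)$ elsewhere. Fix $\epsilon$ so that $(-\Delta)^s\phi\ge-1$ everywhere. Equality holds on $B_1$. Also $\phi\ge-C|x'|^4$ if $s=2$, and $\phi\ge-C|x|^{2s}$ if $s\ge3$.

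Let $q_0$ be $|x'|^2+z^4$ times a nonnegative radial cutoff which equals $1$ on $\bar B_1$ and is supported in $B_2$. On $B_1$ the function $(-\Delta)^sq_0$ is a constant $g_0$. Take $\Lambda>\max|(-\Delta)^sq_0|$ and
$$q=q_0+(\Lambda+g_0)\,\delta^{2s}\phi(x/\delta).$$
For small $\delta$ the second term is supported in $B_{1/2}$ and is at least $-\frac12(|x'|^2+z^4)$. All the assertions follow. ∎

Let $L=\{\delta\le|x|\le2\}$, and let $\mathcal C$ be the constraint set in (1.1). For a probability measure $P$ on $L$ and $a>0$, consider the problem

$$
\text{maximize }J(u)=\int\log u\,dP-\tfrac a2\|u\|^2;\quad\text{subject to }u\in\mathcal C. \tag{4.1}
$$

When $P$ is the empirical measure of $N$ points, this is problem (1.1) with $\alpha=Na/2$.

**Lemma 4.2.** *Problem (4.1) has a unique solution $u_{P,a}$. The map $(P,a)\mapsto u_{P,a}$ is continuous, for weak convergence of $P$ and uniform convergence of $u_{P,a}$.*

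*Proof.* Fix $\varphi\in\mathcal C$ positive on $L$. Since $\int\log u\,dP\le\log(C\|u\|)$, the inequality $J(u)\ge J(\varphi)$ bounds $\|u\|$, uniformly in $P$ and locally uniformly in $a$. The space $H_0^s(\Omega)$ embeds compactly in $C(\bar\Omega)$. The first term of $J$ is jointly upper semicontinuous in $(P,u)$, because it is the infimum over $\epsilon>0$ of $\int\log(u+\epsilon)\,dP$. Existence follows, and strict concavity gives uniqueness.

Let $(P_j,a_j)\to(P,a)$, with objectives $J_j$ and maximizers $u_j$. Let $u$ be the weak and uniform limit of a subsequence. Put $u^\epsilon=(1-\epsilon)u_{P,a}+\epsilon\varphi$, which is positive on $L$. Along the subsequence,
$$
J(u)\ge\limsup J_j(u_j)\ge\lim J_j(u^\epsilon)=J(u^\epsilon)\ge(1-\epsilon)J(u_{P,a})+\epsilon J(\varphi).
$$
Letting $\epsilon\to0$ shows that $u=u_{P,a}$. ∎

**Theorem 4.3.** *Let $s\ge2$. If $n\le2s-2$, the estimate (1.1) is always $C^2$ in $\Omega\setminus\{x_1,\dots,x_N\}$. If $n=2s-1$ and $\Omega$ is a ball, there are a finite sample, with repetitions allowed, and a weight $\alpha>0$ for which the Hessian of the estimate is discontinuous at a point of $\Omega$ that is not a sample point.*

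*Proof.* The first statement follows from Proposition 2.1 and Theorem 3.4. For the second we may take $\Omega=B_3$, since translation and dilation only change the weight.

*Step 1: a path of distributions.* Apply Proposition 3.3 to the function $q$ of Lemma 4.1. On $\bar B_1$ put
$$
R_\tau(x)=\rho^4v_\tau(x/\rho)-q(x)=\tfrac{\rho^2}{10}(2\tau-1)z^2-\rho^4b_\tau-\rho^3\int|x-\rho y|\,d\nu_\tau(y).
$$
As $\rho\to0$, this function tends to zero with all its derivatives on $1/2\le|x|\le1$, uniformly in $\tau$.

Let $\chi$ be a radial cutoff with values in $[0,1]$, equal to $1$ on $B_{1/2}$ and supported in $B_1$. Put $w_\tau=q+\chi R_\tau$. This function is nonnegative, since on $B_1$ it is a convex combination of $q$ and $q+R_\tau$. Fix $\rho$ small enough for Proposition 3.3 and for the decomposition
$$
(-\Delta)^sw_\tau+\Lambda=\sigma_\tau+\mu_\tau
$$
to hold with the following properties. The function $\sigma_\tau$ is smooth, nonnegative, zero on $B_\delta$ and positive for $|x|\ge1/2$. The measure $\mu_\tau\ge0$ is a rescaling of $\nu_\tau$, and $w_\tau$ vanishes on its support.

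Define
$$
Z_\tau=\int w_\tau,\qquad Y_\tau=\int w_\tau\sigma_\tau,\qquad dP_\tau=\frac{w_\tau\sigma_\tau}{Y_\tau}\,dx,\qquad a_\tau=\frac{Z_\tau^2}{Y_\tau},\qquad u_\tau=\frac{w_\tau}{Z_\tau}.
$$
These depend continuously on $\tau$, and $P_\tau$ is a symmetric probability measure on $L$. Let $J$ be the objective for $(P_\tau,a_\tau)$. For $u\in\mathcal C$, concavity and $\int(u-u_\tau)=0$ give
$$
J(u)-J(u_\tau)\le\frac{Z_\tau}{Y_\tau}\left[\int_{\{w_\tau>0\}}(u-u_\tau)\sigma_\tau-\langle w_\tau,u-u_\tau\rangle\right]
=-\frac{Z_\tau}{Y_\tau}\left[\int_{\{w_\tau=0\}}u\,\sigma_\tau+\int u\,d\mu_\tau\right]\le0 .
$$
Hence $u_\tau=u_{P_\tau,a_\tau}$.

*Step 2: a path of samples.* We claim that there are continuous paths $x_1(\tau),\dots,x_N(\tau)$ in $L$ whose empirical measure $\tilde P_\tau$ is symmetric and as close to $P_\tau$ as we please, uniformly in $\tau$, in the Kantorovich distance.

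To see this, take a fine partition $(\tau_j)$ of $[0,1]$ and approximate each $P_{\tau_j}$ by a sample, all of one size. Repeat each sample $m$ times. Pass from $\tau_j$ to $\tau_{j+1}$ by moving one of the $m$ copies at a time, along paths in the connected set $L$. At every moment the empirical measure is within $2/m$, in total variation, of a convex combination of the two neighboring empirical measures. Finally, replace each point by its four symmetric images. This does not increase the distance to $P_\tau$, and the claim follows.

*Step 3: transfer of the hypotheses.* Put
$$\tilde v_\tau(x)=\rho^{-4}Z_\tau\,u_{\tilde P_\tau,a_\tau}(\rho x),\qquad x\in\bar B_4.$$
By Lemma 4.2 and compactness, this is a continuous path in $C(\bar B_4)$ which can be made uniformly as close to $v_\tau$ as we please. In particular it is positive for $1\le|x|\le4$. It is symmetric by uniqueness. Since $4\rho<\delta$, Proposition 2.1 shows that it is a solution in $B_4$ with constant datum.

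Consider all solutions $v\in C(\bar B_4)$ with constant datum that are positive for $1\le|x|\le4$. Put $\nu=c\mu$ and $h=v+V_\nu$. Within this class, uniform convergence of $v$ implies convergence of $g$, as one sees by testing the equation in the annulus. The nonnegative measures $\nu$, supported in $B_1$, then converge as distributions and hence weakly. Therefore $h$ converges uniformly. Since $(-\Delta)^sh=g$ in $B_4$, interior estimates give convergence of $h$ in $C^4(\bar B_2)$.

It follows that $(\tilde h_\tau,\tilde\nu_\tau)$ is a continuous path, uniformly close to $(h_\tau,\nu_\tau)$. The strict inequalities in (3.1) and in Proposition 3.2 persist. The measure $\tilde\nu_0$ has arbitrarily small mass and vanishes on a fixed ball about the origin, so it satisfies (3.2).

Proposition 3.2 now gives a $\tau$ for which $D^2\tilde v_\tau$ is discontinuous at $0$. The sample $x_1(\tau),\dots,x_N(\tau)$ and the weight $Na_\tau/2$ have the required property. ∎

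## 5. The Sharp Exponents for Smooth Data

When $g$ may be any smooth function, infinitely many small contact sets can be inserted independently of one another.

**Proposition 5.1.** (i) *If $n\ge2s-1$, there is a solution with $C^\infty$ datum for which $\mathcal H^{n-2s+2}(\Sigma)>0$.*

(ii) *Let $n=2s-2$, and let $\omega$ be a positive nondecreasing function on $(0,\infty)$ with $\omega(0+)=0$. There is a solution in $\mathbb R^n$ with $C^\infty$ datum for which*
$$\sup_{x,y\in B_1,\ x\ne y}\frac{|D^2v(x)-D^2v(y)|}{\omega(|x-y|)}=\infty .$$

*Proof.* By adding variables we may assume that $n$ is $2s-1$ or $2s-2$. Then $E$ is continuous and belongs to $H^s_{\rm loc}$. Write $x=(x',z)\in\mathbb R^{n-1}\times\mathbb R$.

Let $F\subset[0,1]$ be a Cantor set of positive length, and let $I_i$ be its bounded complementary intervals, with midpoints $z_i$. Choose nonnegative $\chi_i\in C_c^\infty(I_i)$ equal to $1$ on the middle half of $I_i$. If $\epsilon_i>0$ decreases fast enough, then
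$$q=|x'|^2+\sum_i\epsilon_i(z-z_i)^2\chi_i(z)$$
is smooth. Let $Q_i$ be the closed ball of radius $|I_i|/4$ about $(0,z_i)$. These balls are disjoint, and on $Q_i$ the function $q$ is a positive definite quadratic form in $x-(0,z_i)$.

Fix $i$. Among measures $\mu\ge0$ of mass $m>0$ on $Q_i$, choose one that minimizes
$$\int q\,d\mu+\tfrac12\iint E(x-y)\,d\mu\,d\mu .$$
Put $R=E*\mu-\min_{Q_i}(q+E*\mu)$. Then $q+R\ge0$ on $Q_i$, and by the first variation equality holds on the support of $\mu$. Since $R=O(m)$ on $Q_i$, the support shrinks to the center as $m\to0$.

Let $\zeta_i$ be a cutoff with values in $[0,1]$, supported inside $Q_i$ and equal to $1$ near the center. Then $q+\zeta_iR\ge0$. For small $m$ we have $(-\Delta)^s(\zeta_iR)=\mu+g_i$, where $g_i$ is smooth and supported in $Q_i$. As $m\to0$, $g_i$ tends to zero with all its derivatives, and $\zeta_iR$ tends to zero in $H^s$ and uniformly.

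Choose a mass $m_i$ for each $i$, and call the resulting function $R_i$. If the masses are small enough, then $\sum m_i$ is finite, $\sum g_i$ is smooth, and
$$v=q+\sum_i\zeta_iR_i$$
is a solution by Proposition 2.1(ii).

Let $n=2s-1$. Every point of $\{0\}\times F$ is a limit of balls $Q_i$, and so belongs to $S$. For $z\in F$ we have $v(x',z)=|x'|^2$, so $D^2v(0,z)$ has rank at least $2s-2$. Theorem 2.3 gives $\{0\}\times F\subset\Sigma$, which proves (i).

Let $n=2s-2$. For fixed $i$, the supremum in (ii), taken over $Q_i$ for the function $q+\zeta_iR$, tends to infinity as $m\to0$. Otherwise the Hessians would be equicontinuous along some sequence $m\to0$. They would then converge uniformly to $D^2q$, and would eventually have rank $n$ on the support of $\mu$. Theorem 2.3 excludes this. We may therefore choose $m_i$ so small that the supremum over $Q_i$ also exceeds $i$. ∎

We state the final result in the Besov spaces $B^\lambda_{p,\infty}$. These consist of the distributions whose Littlewood–Paley pieces at frequency $2^j$, $j\ge0$, have $L^p$ norm $O(2^{-j\lambda})$.

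**Theorem 5.2.** *Let $s\ge2$, $n\ge1$ and $k=\min(n,2s-2)$. For $1\le p\le\infty$ put*
$$\lambda(p)=2s-k+k/p .$$
*Every solution belongs locally to $B^{\lambda(p)}_{p,\infty}$ for every such $p$. There is a solution with $C^\infty$ datum which does not belong locally to $B^\lambda_{p,\infty}$ for any such $p$ and any $\lambda>\lambda(p)$.*

*Proof.* Let $\chi\in C_c^\infty(D)$. Since $E\in W^{2s-1,1}_{\rm loc}$, (2.1) shows that $(-\Delta)^s(\chi v)$ is a finite measure. The $j$th piece of $\chi v$ therefore has $L^1$ norm $O(2^{-2sj})$. Its $L^\infty$ norm is $O(2^{-(2s-n)j})$ by Bernstein's inequality, and is also $O(2^{-2j})$ because $v\in C^{1,1}_{\rm loc}$. Hence that norm is $O(2^{-(2s-k)j})$. Hölder's inequality gives the first assertion.

If $n\le2s-3$, then $|x|^2+E(x)$ is a solution near the origin with datum zero. Its multiplier is the Dirac mass, which lies in $B^{\lambda-2s}_{p,\infty}$ only for $\lambda\le2s-n+n/p$.

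If $n=2s-2$ and $\lambda>\lambda(p)=2+n/p$, then $B^\lambda_{p,\infty}$ embeds in $C^{2,\epsilon}$ for some $\epsilon>0$. Proposition 5.1(ii), with $\omega(t)=1/\log(e+1/t)$, gives a solution that lies locally in none of these Hölder spaces. For larger $n$, add variables. This changes neither $k$ nor the local Besov smoothness of the function. ∎

**Remark.** For $s=2$ and $n\ge2$ we have $\lambda(2)=3$. Thus, for smooth obstacles, Frehse's $H^3_{\rm loc}$ theorem cannot be improved to $H^{3+\epsilon}_{\rm loc}$ either.

## APPENDIX

### An example in four dimensions

For $s=2$ and $n=4$ the cusp can be prescribed in advance. We use the classical reduction of axially symmetric problems in $\mathbb R^4$ to the plane, applied to quadrature domains by Karp [10]. Write $x=(x',z)\in\mathbb R^3\times\mathbb R$ and $r=|x'|$. Then
$$\Delta\big(w(r,z)/r\big)=(w_{rr}+w_{zz})/r .$$

By the Cauchy–Kovalevskaya theorem, there is a biharmonic function $w$ near the origin of the $(r,z)$ plane with $w=w_r=w_{rr}=0$ and $w_{rrr}=6$ on the parabola $r=z^2$. It has the form $w=(r-z^2)^3a(r,z)$, where $a$ is analytic and $a(0,0)=1$. On a small ball in $\mathbb R^4$ define
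$$
v=\frac{(r-z^2)^3}{r}\,a(r,z)\quad\text{if }r>z^2,\qquad v=0\quad\text{if }r\le z^2 .
$$

This function is nonnegative and is $C^2$ off the origin. Its second derivatives are bounded, because $0<r-z^2\le r$ wherever $v>0$. On that set $\Delta v$ is harmonic, and
$$\Delta v=(6+o(1))\,\frac{r-z^2}{r}\qquad(x\to0).$$

So in a small punctured ball $\Delta v$ is continuous, nonnegative, and harmonic where it is positive. It is therefore subharmonic there. Being bounded, it extends subharmonically across the origin. Hence $\Delta^2v$ is a nonnegative measure supported on $\{r=z^2\}$, where $v=0$.

By Proposition 2.1(ii), $v$ solves the biharmonic obstacle problem with zero obstacle. At the origin, $\Delta v$ has limit $6$ along $z=0$ and limit $0$ along $r=0$.
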